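# THE ROUTE FLOWS RETURNED BY COLUMN GENERATION FOR TRAFFIC ASSIGNMENT ARE PSPACE-HARD TO PREDICT, AND EXPTIME-HARD WITHOUT COLUMN DROPPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium route flows are not unique, so those reported by a column generation method depend on its history. We study how hard it is to know them in advance. Our networks are acyclic, with one origin-destination pair, separable BPR costs of any fixed degree, and data written in binary. The stopping tolerance is any fixed number in $(0,10^{-3}]$. For every rule for dropping unused routes, it is PSPACE-hard to decide whether a given route receives at least 45% of the demand or none of it. If no route is dropped, the question is EXPTIME-hard, and hence provably has no polynomial algorithm. For strongly monotone affine costs in which only four links interact, it is PSPACE-hard to decide whether the method that drops all unused routes ever stops. These results hold whether the restricted problems are solved exactly or replaced by the power penalty equation with any $\lambda>1$ and $k>0$. For affine costs and exact restricted problems, we give matching upper bounds for full dropping and for no dropping.

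*2020 Mathematics Subject Classification.* Primary: 90C33, 90B20; Secondary: 68Q17.

*Key words and phrases.* Variational inequality, power penalty method, traffic assignment problem, column generation, equilibrium selection, computational complexity.

## 1. Introduction

The route-based traffic assignment problem is a linearly constrained variational inequality (VI) with one variable for each route. It is usually solved by column generation, which goes back to Ford and Fulkerson [10] and was developed for traffic networks in [16, 15, 14]. One equilibrates a working set of routes, adds a shortest route, and possibly drops unused ones. Chen and Huang [4] combined this scheme with the power penalty method of [18, 12]. They bounded the error of each penalized subproblem, dropped every unused route, and obtained accurate route flows on a small asymmetric network. They did not analyze the outer iteration.

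Two questions about that iteration matter to a user. The first is which solution it returns. Even when the equilibrium link flows are unique, the route flows need not be, and applications such as select link analysis depend on the choice [3]. The second is whether it returns a solution at all. Asymmetric costs have no potential function, which is why the method of [15] safeguards column dropping with a gap function.

Such questions have been studied for pivoting methods. Finding the equilibrium selected by the Lemke–Howson method is PSPACE-complete [11]. Predicting the network simplex and successive shortest path methods is NP-hard [7], and predicting the simplex method on general linear programs is PSPACE-complete [1, 9]. Outside pivoting, finite-horizon value iteration is EXPTIME-complete [2]. Exponential lower bounds are known for a version of Wolfe's method [5] and for the double oracle method [20].

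The closest work is that of Disser and Mosis [6]. They show that it is PSPACE-hard to decide whether Wolfe's method inserts a given point, or has it in its final corral. There the columns are an explicit list of points that the reduction may choose freely. With an explicit list, a method that keeps its columns stops after polynomially many iterations. In a network, by contrast, any two routes that meet can be spliced into further columns.

In this paper we work with acyclic networks, one origin-destination (O-D) pair, binary data and a fixed tolerance in $(0,10^{-3}]$. We prove three results, each for exact subproblems and for all penalty parameters.

- For separable BPR costs and every dropping rule, it is PSPACE-hard to distinguish two outputs that place 90% of the demand on disjoint sets of routes.
- Without dropping, the same task is EXPTIME-hard. Thus no polynomial algorithm can even approximate the output, and this conclusion uses no complexity assumption.
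- For strongly monotone affine costs, termination of the method of [4] is PSPACE-hard to decide.

For affine costs, *some* equilibrium of each of these networks can be found in polynomial time from the link formulation [13]. The difficulty therefore comes from the method.

The plan of attaching a computation to a binary counter is taken from [7, 1, 9], and exponentially spread capacities already appear in [19]. Our main construction makes distant links share one congestion price, using only routes of the single O-D pair. The method generates these routes by itself from its usual starting point.

Section 2 states the method. Section 3 introduces a simple model of computation, and Section 4 shows that the method simulates it. Section 5 proves the three results, and Section 6 concludes.

## 2. The power penalty method with column generation

Consider an acyclic network with $m$ links, origin $o$, destination $z$ and demand $d>0$. Parallel links are allowed. Route flows $h$ give link flows $f=\Delta h$ and route costs $C(h)=\Delta^Tc(\Delta h)$, where $\Delta$ is the link-route incidence matrix.

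Throughout, an integer $\nu\ge1$ and a rational tolerance $\varepsilon\in(0,10^{-3}]$ are fixed. A *BPR cost* of degree $\nu$ has the form
$$c_a(f)=t_a+\gamma_a\varphi(f_a),\qquad \varphi(x)=x|x|^{\nu-1},$$
with rational $t_a,\gamma_a>0$. The odd extension keeps the cost monotone at the negative flows that a penalty method may produce. Let $P$ be a working set of routes.

**Problem 1.** Find $(h,u)$ such that $\sum_{p\in P}h_p=d$ and
$$0\le h_p\perp C_p(h)-u\ge0,\qquad p\in P.$$

**Problem 2.** Given $\lambda>1$ and $k>0$, find $(h,u)$ such that $\sum_{p\in P}h_p=d$ and
$$C_p(h)-u-\lambda[h_p]_-^{1/k}=0,\qquad p\in P,$$
where $[x]_-=\max\{-x,0\}$.

A route is *used* if $h_p>0$. The method is as follows.

**Step 1. Initialization.** Let $P$ consist of one shortest route for $c(0)$.

**Step 2. Equilibrium problem.** Solve Problem 1 or Problem 2 on $P$.

**Step 3. Convergence test.** Find a shortest route $p^*$ for $c(\Delta h)$. If
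$$E=\sum_{p:\,h_p>0}\frac{h_p}{d}\,\frac{C_p(h)-C_{p^*}(h)}{C_p(h)}\le\varepsilon,$$
stop and return $h$, extended by zero outside $P$.

**Step 4. Update.** Remove any set of unused routes from $P$, add $p^*$, and go to Step 2.

A *run* is any sequence of iterations consistent with these steps. Ties may be broken arbitrarily, and $\lambda$ and $k$ may change between iterations. We speak of *full dropping* if Step 4 always removes all unused routes, and of *no dropping* if it removes none.

The method of [4] uses Problem 2 with full dropping. With Problem 1 one obtains simplicial decomposition, which for separable costs is the fully corrective Frank–Wolfe method.

## 3. Register programs

### 3.1. The model

**Definition 3.1.** A *program* has registers $1,\dots,R$. Register $r$ has an acyclic graph $D_r$ in which every arc lies on a path from a start node to an end node. These paths are the *rules* of $r$. We require the following.

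1. Arcs have positive rational lengths, and every rule $\rho$ has length $|\rho|<1/10$.
2. An arc of $D_r$ may *test* one register $i<r$. Exactly one arc leaves the start node, and it tests nothing.
3. Register $R$ has exactly two rules, with different lengths and different last arcs. One of them is *marked*.

Let $M$ be a set of *stored* rules. Recursively in $r$, a rule is *live* if all the registers it tests are off. Register $r$ is *on* if $M$ contains a live rule of $r$, and *off* otherwise.

An *execution* starts from $M=\emptyset$. In a *move*, a shortest rule among all live rules of off registers is added to $M$. Stored rules may then be deleted arbitrarily, provided that every on register keeps one of its shortest live stored rules. Such deletions change the state of no register.

The execution *halts* when no move is possible. It *accepts* if the marked rule is then the shortest live stored rule of register $R$.

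We use two devices. First, we can prescribe any *priority order* of the registers. Give the first arc of the $j$th register in that order the length $jL$, with $L$ larger than the total length of all arcs that are not first arcs, and rescale all lengths.

Second, a *stamp* on an initial segment $S$ of the registers is a series of pairs of parallel arcs, one pair for each $i\in S$. The shorter arc of the pair tests $i$, and the longer tests nothing. A stamp is always placed in series with the rest of its graph.

**Lemma 3.2.** *Every execution halts. Suppose that a rule containing a stamp on $S$ is added. Then the tests in its stamp succeed as long as the state of $S$ is unchanged. Once that state changes, the rule is never live again.*

*Proof.* A move turns one register on and leaves all earlier registers unchanged. The state vector therefore increases lexicographically, and the execution halts.

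The added rule is a shortest live one, so its stamp tests exactly the off registers of $S$. Any different later state of $S$ is lexicographically larger. In it, one of these registers is on. $\square$

A *clocked program* has three kinds of registers.

- The first $n$ registers, in the order $c_n,\dots,c_1$, form the *counter*. After its first arc, the graph of each is a stamp on all earlier registers.
- A *gate* has some earlier registers as inputs. After its first arc, its graph tests each input in series and then has a stamp on all earlier registers.
- The remaining registers are *cells*.

The priority order is: the gates in their own order, the cells in reverse order, and then $c_1,\dots,c_n$.

A gate is *correct* if it is on exactly when all its inputs are off. Thus a gate can move if and only if it is not correct. A moment is *settled* if all gates are correct. Cells and the counter move only at settled moments.

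Let $\tau$ be the sum of $2^{i-1}$ over the on registers $c_i$. An off counter register always has a live rule. When $c_i$ moves, $c_1,\dots,c_{i-1}$ are on by priority, and Lemma 3.2 turns them off. Hence $\tau$ takes the values $0,1,\dots,2^n-1$ in turn. We call these periods *epochs*. Each epoch ends at a settled moment at which no cell can move.

**Lemma 3.3.** *In every execution of a clocked program the following hold.*

1. *If a gate is on, then it and all earlier gates are correct.*
2. *A gate that is on before the first settled moment of an epoch stays on until that moment.*
3. *If a cell is off and has a live rule at a settled moment, then it moves before any earlier register changes state.*

*Proof.* (1) An on gate has all its inputs off. By Lemma 3.2, the earlier registers are in the same state as when its live rule was added. All earlier gates were then correct, since they have priority.

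(2) Only gates move before that moment. By (1), no earlier gate can move, and moves of later gates have no effect on this one.

(3) The earlier gates are correct, while the earlier cells and the counter have lower priority. Only later registers can move first, and they affect neither the cell nor its rules. The execution cannot halt while the cell can move. $\square$

Gates compute NOR. A Boolean circuit on earlier registers can therefore be represented by a sequence of gates, the last of which we call a *signal*. By Lemma 3.3(1), a signal is on only when its defining formula is true. At settled moments the converse holds too.

Both programs below end with the same *output cell*. After its first arc it has two parallel arcs. The longer tests a signal $\mathrm{val}$. The shorter, which gives the marked rule, tests the signal $[\tau=0]$.

**Lemma 3.4.** *If $\mathrm{val}$ is never on, the execution does not accept. If $\mathrm{val}$ is never on before the last epoch and is on at the first settled moment of that epoch, the execution accepts.*

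*Proof.* In epoch $0$ the output cell receives its unmarked rule. It then stays on while $\mathrm{val}$ is off, which proves the first claim.

In the second case the cell is off at the stated moment, and the marked rule is its only live rule. It receives this rule by Lemma 3.3(3). The rule stays live and is the shorter one, so it is kept. $\square$

### 3.2. Two programs

**Proposition 1.** *For every language in PSPACE, there is a polynomial-time map from words to programs such that each execution accepts if and only if the word is in the language.*

*Proof.* It suffices to treat quantified Boolean formulas
$$\forall x_1\exists x_2\cdots\forall x_{n-2}\exists x_{n-1}\,F,$$
whose truth problem is PSPACE-complete [17, Chapter 19]. Read the argument of $F$ as an integer with most significant bit $x_1$.

A *block of level $i$* is a set of epochs $\{j2^i,\dots,(j+1)2^i-1\}$. The block $\{2j,2j+1\}$ has value $F(j)$. The value of a higher block is the NOR of the values of its two halves. Since
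$$\mathrm{NOR}(\mathrm{NOR}(a,b),\mathrm{NOR}(a',b'))=(a\vee b)\wedge(a'\vee b'),$$
the block of level $n$ has value $1$ exactly when the formula is true.

After the counter we place signals $\mathrm{first}_i$ and $\mathrm{last}_i$, for $1\le i\le n$. They say that $\tau$ is the first or the last epoch of a block of level $i$. Next comes $\mathrm{val}_1=\mathrm{last}_1\wedge F(\lfloor\tau/2\rfloor)$. Then, for $i=2,\dots,n$, we place in this order
$$\mathrm{kill}_i=\mathrm{last}_i\vee\mathrm{val}_{i-1},\qquad\text{a cell }L_i,\qquad \mathrm{val}_i=\mathrm{last}_i\wedge\neg L_i\wedge\neg\mathrm{val}_{i-1}.$$

After its first arc, the graph of $L_i$ has a stamp on $c_n,\dots,c_{i+1}$ and then two parallel arcs. The long arc tests $\mathrm{kill}_i$ and the short arc tests $\mathrm{first}_i$. We call the rules long and short accordingly. The output cell uses $\mathrm{val}=\mathrm{val}_n$.

We claim that $\mathrm{val}_i$ is on only in the last epochs of level $i$ blocks of value $1$, and that it is on at the first settled moment of each such epoch. This is clear for $i=1$.

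Assume the claim for $i-1$ and fix a block of level $i$. Let $\tau_1<\tau_2<\tau_3$ be its first epoch, the last epoch of its first half, and its last epoch. By Lemma 3.2, no rule that $L_i$ stored in an earlier block is live. The signal $\mathrm{kill}_i$ can be on only in $\tau_3$, or in $\tau_2$ if the first half has value $1$. In epoch $\tau_1$ the cell therefore receives a long rule. Outside $\tau_3$, the signal $\mathrm{val}_i$ is off.

Suppose that the first half has value $1$. At the first settled moment of $\tau_2$, the signal $\mathrm{kill}_i$ is on and $L_i$ is off. By Lemma 3.3(3), $L_i$ receives a short rule. For the rest of the block this is its shortest live stored rule, so it cannot be deleted. Hence $\mathrm{val}_i$ is never on in the block, as required.

Suppose that the first half has value $0$. Then $L_i$ does not move again before $\tau_3$, and it is off at the first settled moment of $\tau_3$. There are two cases.

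- If the second half has value $0$, then $\mathrm{val}_i$ is on at that moment, as required.
- If the second half has value $1$, then $\mathrm{val}_{i-1}$ is on and $\mathrm{val}_i$ is off at that moment. By Lemma 3.3(2), $\mathrm{val}_i$ was not on earlier in the epoch. By Lemma 3.3(3), $\mathrm{val}_{i-1}$ stays on until $L_i$ receives a short rule, after which $L_i$ stays on for the rest of the epoch. So $\mathrm{val}_i$ is never on.

This proves the claim, and Lemma 3.4 completes the proof. $\square$

If nothing is deleted, one cell can serve as a memory of exponential size.

**Proposition 2.** *For every language in EXPTIME, there is a polynomial-time map from words to programs such that each execution without deletions accepts if and only if the word is in the language.*

*Proof.* We use the standard circuit for the computation table of an exponential-time machine [17, Chapters 8 and 20]. It can be written with NOR nodes having at most two inputs, numbered so that inputs come first. The inputs of a node are computable from its number by a circuit constructible in polynomial time. The last node has value $1$ exactly when the word is accepted.

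Replace each node $\mathrm{NOR}(a,b)$ by five nodes
$$g_1=\mathrm{NOR}(a),\quad g_2=\mathrm{NOR}(g_1),\quad g_3=\mathrm{NOR}(b),\quad g_4=\mathrm{NOR}(g_3),\quad g_5=\mathrm{NOR}(g_2,g_4).$$
Missing inputs are omitted, and an empty NOR equals $1$. Give $g_j$ the color $j$. After padding at the front, the nodes are $0,\dots,2^n-1$. The members of
$$I(\tau)=\{\tau\}\cup\{\text{inputs of }\tau\}$$
have distinct colors, and $\tau$ is the largest member.

After the counter we place the signal $[\tau=0]$ and signals $B_{\kappa,j,b}$, for $1\le\kappa\le5$, $0\le j<n$ and $b\in\{0,1\}$. The formula for $B_{\kappa,j,b}$ is false exactly when $I(\tau)$ has a member of color $\kappa$ whose $j$th bit is $b$.

Next comes a cell $L$. After its first arc, its graph consists of five parallel chains. Chain $\kappa$ is a series of $n$ pairs of parallel arcs. Arc $b$ of pair $j$ tests $B_{\kappa,j,b}$ and has length $1+(1-b)2^j$ before rescaling. The program ends with $\mathrm{val}=[\tau=2^n-1]\wedge\neg L$ and the output cell.

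A rule of $L$ is thus a color together with an $n$-bit number, and larger numbers give shorter rules. Whenever the gates before $L$ are correct, the live rules of $L$ are exactly the members of $I(\tau)$ with their colors.

We show by induction that after epoch $\tau$ the stored rules of $L$ are the nodes of value $1$ among $0,\dots,\tau$. If an input of $\tau$ has value $1$, then $L$ is on whenever the earlier gates are correct. Nothing is added, and $\mathrm{val}$ stays off. Otherwise $\tau$ has value $1$, and $L$ is off at the first settled moment. It receives its shortest live rule, which is $\tau$, and does not move again in the epoch.

Applying these two cases to the last epoch and using Lemma 3.4 gives the result. $\square$

## 4. A network for a register program

### 4.1. The construction

Fix a program. Let $q$ be a common denominator of its arc lengths and put $\beta=1/(6q)$.

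We give each link a *length* $\ell_a$, possibly negative, and a flow-dependent *price* $\pi_a$. Most links have price $\varphi(f_a/K_a)$ and are either *ranked* or *plain*. If there are $J$ ranked links, the $j$th has capacity $K_a=\Lambda^{J+1-j}$, where $\Lambda$ is a large integer chosen below. The demand is $d=\Lambda^{J+1}$, and plain links have capacity $\Lambda d$. Put $\zeta=(\Lambda d)^{-\nu}$, the price of a plain link carrying one unit of flow.

**Outer links.** There are four, all of length $0$:

- a plain *bypass* from $o$ to $z$;
- a *trunk* from $o$ to $o_1$, with price $0.7\,\varphi(f_a/d)$;
- a ranked link $e$ from $o_1$ to $o_2$;
- a plain *sensor* from a node $z'$ to $z$.

**Branches.** A plain link of length $-1$, followed by a ranked link $b_0$ of length $-\beta$, leads from $o_2$ to a node $v$. Each graph $D_r$ is placed between $v$ and $z$, except that the last arc of the marked rule ends at $z'$. Each arc of length $l$ is replaced by three plain links of length $l/3$ in series. Ranked links are then inserted at the joints between these three links:

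- in the first arc of $D_r$, a link $a_r$ of length $0$ at one joint;
- in an arc that tests $i$, a link of length $-\beta$ at each of the two joints.

The latter links are the *copies of $i$*, and $b_0$ is the only copy of $0$. The link $a_i$, if $i\ge1$, and the copies of $i$ are the *terminals of $i$*.

**Hubs.** For $0\le i\le R$, a ranked link $x_i$ of length $-2$ leads from $o_2$ to a new node $v_i$. For each terminal $b$ of $i$, a plain link of length $-1/2$ leads from $v_i$ to the tail of $b$. A plain link of length $1/2$ leads from the head of $b$ to a common node $w$. A ranked link $g$ of length $-3$ leads from $w$ to $z$. Plain links of length $0$ lead from $o_2$ to $w$ and from $v_0$ to $z$.

In order of decreasing capacity, the ranked links are
$$e,\ g,\ x_0,\ b_0,\ a_1,\ x_1,\ \text{copies of }1,\ a_2,\ x_2,\ \text{copies of }2,\ \dots$$

**Exit road.** We use one of two versions.

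*Road I* has links $X_1,X_2$ from $o_1$ to a node $o_3$, of lengths $-2/3$ and $-2/3+\zeta$. A link $Y_1$ of length $0$ leads from $o_3$ to $z'$, and a link $Y_2$ of length $\zeta$ leads from $o_3$ to $z$. Each of the four has price $\varphi(f_a/d)/50$.

*Road II*, used only for $\nu=1$, has four links $Z_0,\dots,Z_3$ leaving $o_1$. The link $Z_1$ ends at $z'$ and has length $-2/3$. The others end at $z$. The length of $Z_0$ is $-2/3+\zeta$, and that of $Z_2$ and $Z_3$ is $-2/3+2\zeta$. With $f_i$ the flow on $Z_i$, the prices are
$$\pi_0=\frac{f_0+f_1+f_2+f_3}{50d},\qquad \pi_i=\frac{f_i+\frac32f_{i+1}+\frac12f_0}{25d}\quad(i=1,2,3),\tag{1}$$
where the indices $1,2,3$ are cyclic.

**The routes.** The network is acyclic. Apart from the bypass, a route is an *exit route*, through the exit road, or an *inner route*, through $e$. There are four kinds of inner routes:

- the route $U$, which goes from $o_2$ straight to $w$ and has length $-3$;
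- the route $V$, which goes from $v_0$ straight to $z$ and has length $-2$;
- *hub routes*, which enter a terminal from some $v_i$;
- *direct routes*, which reach $b_0$ by the link of length $-1$.

The *wire* $W_b$ is the hub route that enters the terminal $b$ and leaves at once for $w$. Its length is $-5+\ell_b$. The wires together with $U$ and $V$ form the *frame*. The direct routes that avoid $g$ correspond to the rules, and we identify them with the rules.

The *bottleneck* of an inner route is its ranked link of least capacity. It is $g$ for $U$ and $x_0$ for $V$. It is $x_i$ for $W_{a_i}$, it is $b$ for the wire of a copy $b$, and it is $a_r$ for a rule of $r$.

Plain links in the branches have length at least $2\beta$. This gives the following property.

**(S)** Starting at the head of a terminal, a stretch of a branch up to and including the next terminal has length at least $\beta$. A final stretch to $z$ has positive length.

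It follows that all route lengths $\ell(p)$ lie in $[-5-\beta,0]$.

**The costs.** Let $\omega(x)$ be the shortest length from $o$ to a node $x$, and let $\iota$ be a topological numbering. For a link $a=(x,x')$ put
$$t_a=\ell_a+\omega(x)-\omega(x')+\theta\,(\iota(x')-\iota(x)),\qquad \theta=\frac{6+\omega(z)}{\iota(z)-\iota(o)}>0 .$$
Then $t_a>0$. With $c_a=t_a+\pi_a$ we have
$$C_p=6+\ell(p)+\sum_{a\in p}\pi_a.\tag{2}$$

With Road I, all costs are separable BPR costs. With Road II they are affine and strongly monotone. Indeed, writing $\Sigma=f_1+f_2+f_3$, we have
$$25d\sum_{i=0}^3 f_i\pi_i=\tfrac14(f_1^2+f_2^2+f_3^2)+\tfrac34\Sigma^2+f_0\Sigma+\tfrac12f_0^2,$$
which is positive definite.

Finally, all costs are divided by $7(m+1)$. The only effect on the method is to multiply $\lambda$ by this factor. We therefore keep working with (2) and assume $\lambda>7(m+1)$.

**The choice of $\Lambda$.** We write $x\approx x'$ if $|x-x'|\le2^{\alpha m}/\Lambda$, and $x\gtrsim x'$ if $x\ge x'-2^{\alpha m}/\Lambda$. Here $\alpha$ depends only on $\nu$ and may increase finitely many times in the proofs. Each restricted problem is analyzed afresh, so errors do not accumulate along a run.

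We take $\Lambda$ to be a power of two that makes this error smaller than $\min\{\beta,\varepsilon\}/100$. All data then have polynomially many bits, and the network is constructed in polynomial time.

### 4.2. Analysis of the restricted problems

Call $(h,u)$ *admissible* for $P$ if $\sum_ph_p=d$ and every $p\in P$ satisfies
$$h_p\ge-1,\qquad C_p\ge u,\qquad C_p=u\ \text{ if }h_p>0 .$$

Let $Q$ be a set of inner routes and let $s\ge0$. Define the *ideal prices* of the ranked links, in order of decreasing capacity, by
$$y_a=\max\Big(\{0\}\cup\Big\{-s-\ell(p)-\sum_{b\in p\setminus\{a\}}y_b:\ p\in Q\text{ has bottleneck }a\Big\}\Big).\tag{3}$$
Here $y_b=0$ for unranked links. Note that $y_e=0$, since $e$ is never a bottleneck. The *excess* of any inner route $p$, in $Q$ or not, is
$$\operatorname{ex}(p)=s+\ell(p)+\sum_{a\in p}y_a .$$

**Lemma 4.1.** *Let $P$ contain the bypass and let $(h,u)$ be admissible. Let $Q$ be the set of inner routes in $P$, and let $s\ge0$ be $\approx$ the price of the trunk. Then the following hold.*

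1. *All prices satisfy $\pi_a\gtrsim0$ and $\pi_a\le7$. Moreover $\sum_{p\in Q}|h_p|/d\approx0$, the bypass is used, and $u\approx6$.*
2. *Every ranked link has $\pi_a\approx y_a$. Every inner route has $C_p-u\approx\operatorname{ex}(p)$.*
3. *If $y_a\ge\beta$, then some route of $Q$ with bottleneck $a$ has flow greater than $1$.*

*Proof.* (1) There are at most $2^m$ routes, so all link flows lie in $[-2^m,d+2^m]$. Hence all prices are $\gtrsim0$, plain prices are $\approx0$, and the prices on the trunk and the exit road are at most $1$.

The number $u$ is at most the cost of the bypass, which is $\approx6$. By (2), every price on a used route is at most $7$. A ranked link that lies on no used route has nonpositive price. For a used route $p$ and a ranked link $a\in p$ we get $f_a\le7K_a$, and therefore
$$h_p\le 8K_a.\tag{4}$$
Since $K_a\le d/\Lambda$, the bound on the inner flow follows.

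If the bypass were unused, the exit routes would carry a fraction $\gtrsim1$ of the demand. A used exit route would then cost $\gtrsim6-\frac23+0.7$, which exceeds $u$. So the bypass is used, and $u\approx6$.

(2) Let $\delta_a=|\pi_a-y_a|$, and let $\delta$ be the sum of $\delta_b$ over the ranked links of larger capacity. We have $\pi_a\gtrsim0$, and $C_p\ge u$ for the routes of $Q$ with bottleneck $a$. These inequalities give $\pi_a\gtrsim y_a-\delta$.

If one of these routes is used, its equality $C_p=u$ gives $y_a+\delta\gtrsim\pi_a$. Otherwise every used route through $a$ contains a link of capacity at most $K_a/\Lambda$. Then (4) gives $f_a\le2^{m+3}K_a/\Lambda$, so $\pi_a\approx0\le y_a$.

In both cases $\delta\gtrsim\delta_a$. Induction along the ranking multiplies the error by at most $2^m$. This proves the first claim, and the second follows from equation (2).

(3) By part (2), $f_a\ge\beta K_a/2$. Routes with other bottlenecks contribute at most $2^{m+3}K_a/\Lambda$ to $f_a$. So some route with bottleneck $a$ carries at least $\beta K_a/2^{m+2}>1$. $\square$

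In the situation of Lemma 4.1 we also have
$$E\approx\frac{u-C_{p^*}}6.\tag{5}$$

**Lemma 4.2.** *If $P$ contains the bypass, then Problems 1 and 2 have solutions, and all their solutions are admissible.*

*Proof.* A continuous VI on a nonempty compact convex set has a solution [8, Corollary 2.2.5]. This settles Problem 1.

Put $\Psi_p(h)=C_p(h)-\lambda[h_p]_-^{1/k}$. Let $h'$ solve the VI for $\Psi$ on $\{h:\sum_ph_p=d,\ h\ge-1\}$. There is a number $u'$ with $\Psi_p(h')\ge u'$ for all $p$, with equality when $h'_p>-1$. Thus $(h',u')$ is admissible.

By Lemma 4.1(1), $u'>0$ and $C_p(h')\le7(m+1)<\lambda$. If $h'_p=-1$, then $\Psi_p(h')<0<u'$, which is impossible. So $(h',u')$ solves Problem 2.

Any solution $(h,u)$ of Problem 2 satisfies $(h-h')^T(\Psi(h)-\Psi(h'))=0$. Both $C$ and the penalty term are monotone, so
$$(h_p-h'_p)\big([h'_p]_-^{1/k}-[h_p]_-^{1/k}\big)=0\quad\text{for all }p .$$
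Hence $[h_p]_-=[h'_p]_-\le1$, and $(h,u)$ is admissible. $\square$

Property (S) controls the routes obtained by splicing. A hub route $p\ne W_b$ that enters at $b$ agrees with $W_b$ up to the head of $b$. From there, $W_b$ contributes $y_g-\frac52$ to its excess. The route $p$ contributes at least $\beta+y_g-\frac52$ if it uses $g$, and at least $0$ otherwise. Hence
$$\operatorname{ex}(p)\ge\operatorname{ex}(W_b)+\min\{\beta,\tfrac52-y_g\}.\tag{6}$$
Similarly, a direct route $p$ satisfies
$$\operatorname{ex}(p)\ge s-1+(y_{b_0}-\beta)+\begin{cases}y_g-\frac52,&g\in p,\\ 0,&g\notin p.\end{cases}\tag{7}$$

**Lemma 4.3.** *In Lemma 4.1, let $Q$ consist of the frame and a set $M$ of rules, and let $0\le s\le0.7$. Then all frame routes are used. A rule $\rho$ of register $r$ has*
$$\operatorname{ex}(\rho)=2s-1+|\rho|+y_{a_r}+2\sum_{i\text{ tested by }\rho}y_{a_i},\tag{8}$$
*where tests are counted with multiplicity. Every other inner route has excess at least $\min\{0,s-\frac12\}$. In particular, if $s\ge\frac12$, then $C_p\gtrsim u$ for all inner routes.*

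*Proof.* We evaluate (3) along the ranking. The routes $U$, $V$ and $W_{b_0}$ give
$$y_g=3-s,\qquad y_{x_0}=2-s,\qquad y_{b_0}=\beta+s .$$
Suppose that all copies of registers before $i$ have ideal price at least $\beta$. Then $y_{a_i}\le1$. The wires of $i$ give $y_{x_i}=2-y_{a_i}$, and $y_b=\beta+y_{a_i}$ for each copy $b$ of $i$. By induction these formulas hold for all $i\ge1$, and (8) follows.

Each frame route has excess $0$ and is the only route of $Q$ with its bottleneck. That bottleneck has ideal price at least $\beta$, so the route is used by Lemma 4.1(3). The remaining bounds follow from (6) and (7). $\square$

### 4.3. Analysis of the iterations

Suppose that $P$ contains the bypass and no exit route. Then we may take $s=0$, and all ideal prices and excesses are integer multiples of $\beta$. Assign excess $0$ to the bypass and $-2/3$ to the exit routes. These numbers are also multiples of $\beta$, and they are $\approx C_p-u$. Consequently every shortest route has minimum excess, and every used route has excess $0$.

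**Lemma 4.4.** *Every run reaches, without stopping, the working set consisting of the bypass and the frame.*

*Proof.* At zero flow, (6) and (7) with $y=0$ and $s=0$ show that the shortest routes are the wires of the copies. One of them receives the whole demand. The link $e$ then has price $\Lambda^\nu$ and the trunk has price $0.7>2/3$. So the bypass is the unique shortest route, and $E\approx1$. The run now passes through four stages.

*Stage 1.* Suppose that $Q$ consists of wires of copies. Their terminals have ideal price $5+\beta$, and all other ideal prices vanish. Wires in $Q$ have excess $0$, the other wires of copies have excess $-5-\beta$, and each $W_{a_i}$ has excess $-5$. By (6), any other hub route has larger excess than its wire. By (7), direct routes have excess above $-4$, as do $U$ and $V$. So the wires of the copies are generated one after another.

*Stage 2.* Adding $W_{a_i}$ makes $y_{x_i}=5$, and makes $y_b=\beta$ for the copies of $i$. All wires in $Q$ still have excess $0$. By the same comparisons, the wires $W_{a_i}$ are generated one after another.

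*Stage 3.* Now all wires have excess $0$, with $y_g=0$ and $y_{b_0}=5+\beta$. By (6) and (7), hub routes and direct routes have nonnegative excess. So $U$, of excess $-3$, is generated.

*Stage 4.* Now $y_g=3$ and $y_{b_0}=2+\beta$. For $i\ge1$ we have $y_{x_i}=2$, and the copies of $i$ have ideal price $\beta$. Hub routes have excess at least $-1/2$, and direct routes have excess at least $1$. So $V$, of excess $-2$, is generated.

Throughout these stages, each route of $Q$ is the only one with its bottleneck, and that bottleneck has ideal price at least $\beta$. By Lemma 4.1 no route can be dropped. By (5) the run does not stop. $\square$

**Theorem 4.5.** *After the iterations of Lemma 4.4, every run carries out an execution of the program, one move per iteration. A run with no dropping gives an execution without deletions. In the iteration at which the execution halts, $E>\varepsilon$ and every shortest route is an exit route. The sensor then carries flow greater than $1$ if the execution accepts, and flow at most $0$ otherwise.*

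*Proof.* Let $P$ consist of the bypass, the frame and a set $M$ of rules. We claim that $y_{a_r}=0$ if $r$ is off, and that
$$y_{a_r}=1-\min\{|\rho|:\rho\in M\text{ is a live rule of }r\}>0.9$$
if $r$ is on. This follows from (3) and (8) by induction on $r$. A live rule contributes $1-|\rho|$ to the maximum in (3). A rule that is not live tests an on register, and so contributes less than $1-1.8<0$.

By Lemma 4.3 the excesses are as follows.

| Route | Excess |
|---|---|
| live rule $\rho$ of an off register | $-1+\lvert\rho\rvert<-0.9$ |
| exit route | $-2/3$ |
| any other rule | greater than $-0.1$ |
| any other route | at least $-1/2$ |

By (5), $E>\varepsilon$. If a move is possible, the generated route is a shortest live rule of an off register. Otherwise it is an exit route.

The bypass and the frame are used, so they are kept. By Lemma 4.1(3), each on register has a rule with flow greater than $1$. This rule has excess $0$, so it is a shortest live stored rule. Step 4 therefore performs a deletion that is allowed in an execution.

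The marked rule is the only route of $P$ that can contain the sensor. If it is the shortest live stored rule of register $R$, its flow exceeds $1$. Otherwise it is absent, or it has positive excess and is unused. $\square$

## 5. Application in the traffic assignment problem

### 5.1. The returned route flows

**Theorem 5.1.** *Fix $\nu\ge1$ and $\varepsilon\in(0,10^{-3}]$, and let $\mathcal L$ be a language in PSPACE. From a word one can construct in polynomial time an acyclic network with one O-D pair, separable BPR costs of degree $\nu$, and four routes $p_{11},p_{12},p_{21},p_{22}$. Every run on this network stops, and its output satisfies the following.*

1. *If the word is in $\mathcal L$, then $p_{12}$ and $p_{21}$ each carry at least $0.45d$, while $p_{11}$ and $p_{22}$ carry no flow.*
2. *Otherwise $p_{11}$ and $p_{22}$ each carry at least $0.45d$, while $p_{12}$ and $p_{21}$ carry no flow.*

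*For runs with no dropping, the same holds for every $\mathcal L$ in EXPTIME.*

*Proof.* Take the program of Proposition 1, or of Proposition 2 for the last assertion. Build its network with Road I, and let $p_{ij}$ be the exit route through $X_i$ and $Y_j$.

*The first exit route.* When the execution halts, the exit road has zero flow. The shortest route therefore uses $X_1$. It uses $Y_2$ if the price of the sensor exceeds $\zeta$, and $Y_1$ if that price is below $\zeta$. By Theorem 4.5, the generated route is $p_{12}$ if the word is in $\mathcal L$, and $p_{11}$ otherwise.

*The second exit route.* Call this first route $p$, and let $\xi d$ be its flow in the next restricted problem. By (2) and Lemma 4.1(1),
$$0\le C_p-u\approx-\tfrac23+0.74\,\varphi(\xi).$$
So $p$ is used, and $\varphi(\xi)\approx100/111$. The trunk price is $\approx70/111>1/2$. By Lemma 4.3, the frame is kept and all inner routes have $C_{p'}\gtrsim u$.

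The exit route that uses the other $X$ link and the other $Y$ link costs $\approx u-4/111$. The remaining two exit routes cost $\approx u-2/111$. By (5), $E\approx2/333>\varepsilon$. So the run continues and generates $p_{21}$ or $p_{22}$, respectively.

*The last iteration.* Let the two exit routes in $P$ now have flows $\xi_1d\ge\xi_2d$. Their costs exceed $u$ by amounts
$$\approx-\tfrac23+0.7\,\varphi(\xi_1+\xi_2)+0.04\,\varphi(\xi_i),\qquad i=1,2 .$$
Both amounts are nonnegative. The first gives $\xi_1>0$ and $0.72\,\varphi(2\xi_1)\gtrsim2/3$. Hence $\varphi(2\xi_1)\gtrsim25/27$ and $\xi_1>0.46$.

The first route is used, so its amount is zero. The second amount then gives $\varphi(\xi_2)\gtrsim\varphi(\xi_1)$. Thus $\xi_2\approx\xi_1$, and both exceed $0.45$.

The four links of Road I now have approximately equal prices, so every exit route costs $\approx u$. The trunk price lies between $0.6$ and $0.7$, so inner routes cost $\gtrsim u$ by Lemma 4.3. Hence $E\approx0$ and the run stops. The other two exit routes have never entered a restricted problem. $\square$

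For the upper bounds we make the method deterministic. The *exact method* solves Problem 1 by a fixed polynomial-time algorithm, which exists for monotone affine costs [13]. It breaks ties between shortest routes lexicographically.

**Corollary 5.2.** *Consider acyclic networks with one O-D pair and BPR costs of degree $1$. Deciding whether the exact method returns flow greater than $d/4$ on a given route is PSPACE-complete with full dropping, and EXPTIME-complete with no dropping.*

*Proof.* Hardness follows from Theorem 5.1.

With no dropping, each iteration that does not stop adds a new route. There are at most $2^m$ iterations, and each takes at most exponential time.

With full dropping, the retained routes all cost $u$ and the added route costs less. Its incidence vector is therefore outside the affine hull of theirs. By induction the working set is affinely independent, so it has at most $m+1$ routes. It determines the next iteration, and the run can be followed in polynomial space. A counter with polynomially many bits detects a run that repeats a working set. $\square$

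**Remark 1.** The time hierarchy theorem gives $\mathrm P\ne\mathrm{EXPTIME}$. So, for the method with no dropping, no polynomial algorithm can estimate the returned flow on a given route to within $d/5$. This holds for every fixed degree $\nu$ and for all penalty parameters.

### 5.2. Termination for asymmetric costs

Road II contains the classical rock-paper-scissors cycle, together with a fourth link that avoids it. The sensor decides which of the two the method meets first.

**Theorem 5.3.** *Fix $\varepsilon\in(0,10^{-3}]$ and let $\mathcal L$ be a language in PSPACE. From a word one can construct in polynomial time an acyclic network with one O-D pair and strongly monotone affine link costs. The costs have nonnegative coefficients and are separable except on four links. The following hold.*

1. *If the word is in $\mathcal L$, every run stops.*
2. *Otherwise no run with full dropping stops. From some iteration on, more than $0.9d$ of the flow moves to a different route in every iteration.*

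*For the exact method with full dropping, deciding termination on acyclic networks with one O-D pair and such costs is PSPACE-complete.*

*Proof.* Take the program of Proposition 1, and build its network with $\nu=1$ and Road II. We identify each $Z_i$ with its exit route. By Theorem 4.5 and the lengths of the four links, the first exit route generated is $Z_0$ if the word is in $\mathcal L$, and $Z_1$ otherwise.

(1) Suppose that $Z_0$ is the only exit route in $P$, with flow $\xi d$. Its cost exceeds $u$ by $\approx-\frac23+0.72\,\xi$. So it is used, and $\xi\approx25/27$. The four prices in equation (1) are equal, and the trunk price is $\approx35/54>1/2$. By Lemma 4.3 and (5), $E\approx0$ and the run stops.

(2) For $i\in\{1,2,3\}$, say that an iteration is in *position $i$* if $Z_i$ is its only used exit route. The other exit routes then have flows in $[-1,0]$. As in the proof of Theorem 5.1, the first restricted problem containing $Z_1$ gives position $1$.

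In position $i$, the flow $\xi d$ on $Z_i$ satisfies $0.74\,\xi\approx2/3$. So $\xi\approx100/111>0.9$, and the trunk price is $\approx70/111$. By Lemma 4.3, the frame is kept and inner routes cost $\gtrsim u$. By equation (1),
$$C_{Z_{i+1}}-u\approx-\tfrac4{111},\qquad C_{Z_0}-u\approx-\tfrac2{111},\qquad C_{Z_{i-1}}-u\approx\tfrac2{111}.$$
Thus $E>\varepsilon$ and $Z_{i+1}$ is generated.

With full dropping, the next working set contains exactly two exit routes, $Z_i$ and $Z_{i+1}$. Let their flows be $\xi d$ and $\xi'd$, where $\xi,\xi'\gtrsim0$. The inequality $C_{Z_{i+1}}\ge u$ gives $0.74(\xi+\xi')\gtrsim2/3$. Hence
$$C_{Z_i}-C_{Z_{i+1}}\approx\frac{\xi+\xi'/2}{25}\gtrsim\frac2{111}.$$
So $Z_i$ is unused and $Z_{i+1}$ is used, which is position $i+1$. By induction the run never stops.

Membership in PSPACE follows as in Corollary 5.2, since the argument there for full dropping did not use separability. $\square$

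**Remark 2.** Unless $\mathrm{NP}=\mathrm{PSPACE}$, the strongly monotone affine instances on which the method of [4] stops cannot be characterized by short certificates checkable in polynomial time. The same is true of the instances on which it fails. This applies to every choice of $\lambda$ and $k$.

## 6. Conclusions

On an acyclic network with a single O-D pair and separable BPR costs, column generation can carry out any polynomial-space computation, whichever unused routes it drops. If it keeps all its routes, it can carry out any exponential-time computation. The answer determines how 90% of the demand is routed in the output. With four interacting links and strongly monotone affine costs, the answer to a polynomial-space computation can instead determine whether the method with full dropping stops. The power penalty equation and the exact restricted problem behave alike in all these respects.

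These are worst-case statements. The data have polynomially many bits but exponentially different magnitudes, and Problem 1 or Problem 2 is assumed to be solved without rounding error. The results therefore do not conflict with the good numerical behavior reported in [4]. We have not determined whether they persist for polynomially bounded data, or whether Theorem 5.3 holds when only opposite links interact.
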